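# THE EXACT RATE OF STABLE CONVERGENCE OF AN ITERATIVE PROCEDURE FOR NONSMOOTH GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteration

$$0\in f(x_k)+F(x_{k+1})$$

near a solution of $0\in f(x)+F(x)$, where $f$ is a continuous function and $F$ is a set-valued map with closed graph between Banach spaces. We attach to the data a number $r$, defined by first-order inequalities. The iteration converges linearly, and stably with respect to starting points and errors, if and only if $r<1$. In that case $r$ is the infimum of the stable rates. The same condition is equivalent to bounded propagation of errors. In finite dimensions it says that an adjoint inclusion has no nonzero bounded solution.

If $f$ is $K$-Lipschitz and $F^{-1}$ is Aubin continuous with constant $\kappa$, then $r\le\kappa K$, and $r$ can vanish while $\kappa K$ is arbitrarily large. Without the stability requirement, $r<1$ is not necessary in general. It remains necessary when $f$ is smooth and $F$ is a smooth perturbation of a map with convex graph, with $F^{-1}$ Aubin continuous.

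2020 *Mathematics Subject Classification:* 47H04, 49J53, 65K10.

*Key words:* generalized equation, Aubin continuity, linear convergence, adjoint inclusion, error propagation.

## 1. Introduction

This paper is concerned with the generalized equation

$$0\in f(x)+F(x), \tag{1}$$

where $f:X\to Y$ is a function, $F:X\rightrightarrows Y$ is a set-valued map, and $X$, $Y$ are real Banach spaces. This model, due to Robinson [22], covers equations, systems of inequalities and variational inequalities. For smooth $f$ the standard tool is the Newton-type method

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}), \tag{2}$$

whose local convergence under Aubin continuity was proved by Dontchev [7].

Marinov [17] studied the derivative-free method

$$0\in f(x_k)+F(x_{k+1}). \tag{3}$$

He assumed that $f$ is $K$-Lipschitz near a solution $x^*$, that $F$ has closed graph, and that $[f(x^*)+g(\cdot)-g(x^*)+F(\cdot)]^{-1}$ is Aubin continuous at $(0,x^*)$ with constant $M$. Here $g$ has a Lipschitz derivative and $\|\nabla g(x^*)\|\le p<1/M$. If $2MK/(1-Mp)<c<1$, he obtained from every nearby starting point a sequence (3) converging to $x^*$ Q-linearly with factor $c$.

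The factor 2 can be removed by known results. The Lyusternik–Graves theorem [11] makes $F^{-1}$ Aubin continuous with any constant $\kappa>M/(1-Mp)$, and convergence then follows from

$$\kappa K<1. \tag{4}$$

Conditions of this type underlie the fixed point theorem of Dontchev and Hager [8], the coincidence theorem of Arutyunov [2], and later work on inexact and nonsmooth Newton methods [5, 6, 10]. For Newton's method, the dependence of whole sequences on the starting point and on parameters is studied in [1, 9]. To our knowledge, (4) and its one-point variants are the best available conditions for (3) with general nonsmooth data.

More is known for special data. For smooth equations, Ostrowski's theorem [19] replaces (4) by a condition on a spectral radius. For convex processes, controllability and stabilizability have been described through the adjoint process by Aubin, Frankowska and Olech [3], Smirnov [23], Phat [21], and Eising and Camlibel [12].

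We give a criterion of this kind that needs no smoothness, convexity or compactness. Assuming only that $f$ is continuous and $F$ has closed graph, we define an *adjoint radius* $r$. Theorem 4.1 shows that the following are equivalent:

- $r<1$;
- method (3) converges linearly, and does so stably with respect to starting points and errors;
- errors committed in (3) propagate boundedly.

When these hold, $r$ is the exact stable rate. One always has $r\le\kappa K$, and the gain is not a matter of choosing better norms. There are problems with $r=0$ whose iteration map is not a contraction in any metric bi-Lipschitz equivalent to the norm.

Two qualifications are needed. First, the convergence is Q-linear with respect to a function comparable to the distance from $x^*$, but not necessarily with respect to a norm. Second, necessity refers to stable convergence, except for the class of data in Theorem 4.4. Examples show that neither qualification can be dropped.

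Section 2 fixes the notions of convergence. Section 3 introduces $r$ and proves a correction theorem, our main tool. Section 4 contains the convergence results, and Section 5 the examples. All norms are written $\|\cdot\|$, the dual of $Y\ne\{0\}$ is $Y^*$, and $\sup\emptyset=0$.

## 2. Preliminaries

**Definition 2.1.** *A map $G:Y\rightrightarrows X$ is Aubin continuous at a point $(\bar y,\bar x)$ of its graph, with constant $\kappa$, if for all $y,y'$ near $\bar y$ and all $x\in G(y)$ near $\bar x$ there is $x'\in G(y')$ with $\|x'-x\|\le\kappa\|y'-y\|$.*

We use two classical results.

**Lemma 2.2** (Ekeland [13]). *Let $(E,\varrho)$ be a complete metric space and let $\varphi:E\to[0,\infty]$ be lower semicontinuous. If $\varphi(u)<\infty$ and $\eta>0$, there is $\bar u\in E$ such that*

$$\varphi(\bar u)+\eta\varrho(\bar u,u)\le\varphi(u),\qquad \varphi(u')\ge\varphi(\bar u)-\eta\varrho(u',\bar u)\quad\text{for all }u'\in E.$$

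**Lemma 2.3** (Lyusternik–Graves, see [11, Theorem 5E.1]). *Let $G$ be a map from a Banach space to a normed space whose graph is locally closed at $(0,0)$. Let $G^{-1}$ be Aubin continuous at $(0,0)$ with constant $M$. If $g(0)=0$, $g$ is $p$-Lipschitz near $0$ and $Mp<1$, then $(g+G)^{-1}$ is Aubin continuous at $(0,0)$ with every constant greater than $M/(1-Mp)$.*

Throughout, $x^*$ solves (1), $\Omega$ is a closed ball centered at $x^*$, and we assume:

(A1) $f$ is continuous on $\Omega$.

(A2) $F$ has closed graph.

Replacing $f$ by $f(x^*+\cdot)-f(x^*)$ and $F$ by $F(x^*+\cdot)+f(x^*)$, we arrange that

$$x^*=0,\qquad f(0)=0,\qquad 0\in F(0).$$

For $x,x'\in\Omega$ put

$$d(x,x')=\|x-x'\|+\|f(x)-f(x')\|,\qquad |x|=d(x,0).$$

If $f$ is Lipschitz, $d$ is equivalent to the norm distance. Let $S=\{(x,v):x\in\Omega,\ v\in F(x)\}$. For $z=(x,v)$ and $z'=(x',v')$ in $S$ put

$$D(z,z')=d(x,x')+\|v-v'\|,\qquad |z|=D(z,0).$$

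By (A1) and (A2), $(S,D)$ is complete.

A *run with errors* $(y_k)_{k\ge0}$ is a sequence $(x_k)_{k\ge0}$ in $\Omega$ such that

$$y_k\in f(x_k)+F(x_{k+1}),\qquad k=0,1,\dots$$

It is *exact* if all $y_k$ vanish. It is a *$\delta$-run* if $|x_k|\le\delta$ and $\|y_k\|\le\delta$ for all $k$.

**Definition 2.4.** *Let $0<c<1$.*

(a) *Method (3) converges with rate $c$ if there are $C,\delta>0$ such that every $x_0$ with $|x_0|\le\delta$ starts an exact run with $|x_k|\le Cc^k|x_0|$.*

(b) *It converges stably with rate $c$ if there are $C,\delta>0$ with the following property. Given a $\delta$-run $(x_k)$ with errors $(y_k)$, a point $x_0'$ with $|x_0'|\le\delta$, and errors with $\sup_k\|y_k'\|\le\delta$, there is a run $(x_k')$ from $x_0'$ with errors $(y_k')$ such that*

$$d(x_k',x_k)\le C\Big(c^k d(x_0',x_0)+\sum_{j<k}c^{k-j}\|y_j'-y_j\|\Big),\qquad k\ge0. \tag{5}$$

(c) *It has bounded error propagation with constant $A>0$ if there is $\delta>0$ with the following property. Given data as in (b) with $x_0=x_0'=0$, there is a run $(x_k')$ from $0$ with errors $(y_k')$ such that*

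$$\sup_k d(x_k',x_k)\le A\sup_k\|y_k'-y_k\|.$$

Property (b) implies (a), by comparison with the zero run, and it implies (c). Property (c) makes no reference to convergence. We write $\rho$ and $\rho_s$ for the infima of the rates in (a) and (b), with the value $1$ if there is no such rate. Thus $\rho\le\rho_s$.

## 3. The adjoint radius and the correction theorem

Since the norm of $Y$ need not be smooth, we use its increments in place of linear functionals. A *multiplier* is a function on $Y$ of the form

$$q(u)=a(\|w+u\|-\|w\|),\qquad a\ge0,\quad w\ne0.$$

Its Lipschitz constant is $|q|:=a$. The unit vector $h_q=-w/\|w\|$ satisfies

$$q(th_q)=-t|q|\quad\text{for all small }t\ge0. \tag{6}$$

For points $z_k=(x_k,v_k)$ and $z_k'=(x_k',v_k')$ of $S$ we write $\Delta v_k=v_k'-v_k$ and $\Delta f_k=f(x_k')-f(x_k)$.

**Definition 3.1.** *Multipliers $q_0,\dots,q_n$, $n\ge1$, form an $\varepsilon$-chain if there are base points $z_1,\dots,z_n\in S$ with $|z_k|\le\varepsilon$ such that*

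$$q_0(\Delta v_1)+\sum_{k=1}^{n-1}q_k(\Delta f_k+\Delta v_{k+1})+q_n(\Delta f_n)\ge-\varepsilon\sum_{k=1}^nD(z_k',z_k) \tag{7}$$

*for all $z_k'\in S$ sufficiently close to $z_k$. A number $\lambda>0$ is critical if, for every $n$ and every $\varepsilon>0$, some $\varepsilon$-chain satisfies*

$$|q_0|=1,\qquad |q_k|\le\lambda^{-k},\quad k=1,\dots,n. \tag{8}$$

*The adjoint radius $r\in[0,\infty]$ is the supremum of the critical numbers.*

Inequality (7) is approximate stationarity of a Lagrangian for consecutive steps of (3). Keeping some base points fixed shows that any two or more consecutive members of an $\varepsilon$-chain again form an $\varepsilon$-chain.

The next three propositions show how to estimate and compute $r$.

**Proposition 3.2.** *If $f$ is $K$-Lipschitz near $0$ and $F^{-1}$ is Aubin continuous at $(0,0)$ with constant $\kappa$, then $r\le\kappa K$.*

*Proof.* Let $\lambda$ be critical. Take an $\varepsilon$-chain satisfying (8), with $n=1$ and $\varepsilon$ small. For small $t>0$ there is $z_1'\in S$ with $\Delta v_1=th_{q_0}$ and $\|x_1'-x_1\|\le\kappa t$. By (6) and (7),

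$$-1+\kappa K/\lambda\ge-\varepsilon(1+\kappa+\kappa K).$$

Letting $\varepsilon\to0$ gives $\lambda\le\kappa K$. □

Thus (4) uses only chains with $n=1$. For smooth norms, longer chains reduce to a recursion in $Y^*$. Call $(p,p')\in Y^*\times Y^*$ an *$\varepsilon$-pair* if there is $z=(x,v)\in S$ with $|z|\le\varepsilon$ such that

$$\langle p,v'-v\rangle+\langle p',f(x')-f(x)\rangle\ge-\varepsilon D(z',z)\quad\text{for all }z'\in S\text{ near }z. \tag{9}$$

**Proposition 3.3.** *Let the norm of $Y$ be Fréchet differentiable away from $0$. Then $\lambda$ is critical if and only if, for every $n$ and $\varepsilon>0$, there are $p_0,\dots,p_n\in Y^*$ such that $\|p_0\|=1$, $\|p_k\|\le\lambda^{-k}$, and each $(p_{k-1},p_k)$ is an $\varepsilon$-pair.*

*Proof.* Each multiplier $q$ has a Fréchet derivative at $0$ of norm $|q|$. Varying one base point at a time in (7), we see that the derivatives of consecutive members of an $\varepsilon$-chain form $2\varepsilon$-pairs.

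Conversely, let $p_0,\dots,p_n$ be as stated. Norm-attaining functionals are dense in $Y^*$ by the Bishop–Phelps theorem [4]. So each $p_k$ lies within $\varepsilon$ of a norm-attaining functional of the same norm. That functional is the derivative at $0$ of a multiplier $q_k$ with $|q_k|=\|p_k\|$. Adding the $n$ inequalities (9) shows that $q_0,\dots,q_n$ is a $3\varepsilon$-chain. □

In finite dimensions let $\Gamma=\{(x,f(x),v):(x,v)\in S\}$. A vector $\xi$ is an $\varepsilon$-normal to $\Gamma$ at $u$ if

$$\limsup_{\Gamma\ni u'\to u}\frac{\langle\xi,u'-u\rangle}{\|u'-u\|}\le\varepsilon.$$

The limiting normal cone $N_\Gamma(0)$ consists of the limits of $\varepsilon_i$-normals at points $u_i\to0$, where $\varepsilon_i\to0$. It is a closed cone [18].

**Proposition 3.4.** *Let $X$ and $Y$ be Euclidean spaces. Then $\lambda$ is critical if and only if the adjoint inclusion*

$$(0,-p_{k+1},-p_k)\in N_\Gamma(0),\qquad k=0,1,\dots, \tag{10}$$

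*has a nonzero solution with $\sup_k\lambda^k\|p_k\|<\infty$. In particular, $r<1$ if and only if (10) has no nonzero bounded solution.*

*Proof.* If $(0,-p',-p)\in N_\Gamma(0)$, then $(p,p')$ is an $\varepsilon$-pair for every $\varepsilon>0$. Conversely, a limit of $\varepsilon_i$-pairs with $\varepsilon_i\to0$ satisfies this inclusion. By Proposition 3.3 and a diagonal argument, $\lambda$ is therefore critical exactly when (10) has a solution with $\|p_0\|=1$ and $\|p_k\|\le\lambda^{-k}$. Another diagonal argument shows that the critical numbers form a closed subset of $(0,\infty)$.

Now let $(p_k)$ be a nonzero solution with $\lambda^k\|p_k\|$ bounded, and let $0<\lambda'<\lambda$. Shift the sequence to an index maximizing $(\lambda')^k\|p_k\|$ and normalize it. This shows that $\lambda'$ is critical, and by closedness so is $\lambda$. Finally, positive numbers below a critical number are critical, so $r\ge1$ exactly when $1$ is critical. □

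If $f$ is strictly differentiable at the solution, (10) reads

$$-\nabla f(0)^Tp_{k+1}\in D^*F(0,0)(p_k),$$

where $D^*F$ is the limiting coderivative. Excluding only the solutions of the form $(p_0,0,0,\dots)$ is Mordukhovich's criterion [18] for Aubin continuity of $F^{-1}$.

We return to arbitrary Banach spaces. The next theorem says that a disturbance at one step can be absorbed by exponentially decaying changes at later steps. Its proof adapts the use of Ekeland's principle in regularity criteria, see Ioffe [16]. We measure defects and displacements with different exponential weights, which allows us to extract a finite chain from an infinite sequence.

**Theorem 3.5.** *Let $r<c<1$. There are $C_0,\delta_0>0$ with the following property. If $(z_k)_{k\ge1}$ is a sequence in $S$ with $|z_k|\le\delta_0$, and $h\in Y$ satisfies $\|h\|\le\delta_0$, then there is a sequence $(z_k')_{k\ge1}$ in $S$ such that*

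$$\Delta v_1=h,\qquad \Delta f_k+\Delta v_{k+1}=0\quad(k\ge1),\qquad \sum_{k\ge1}c^{-k}D(z_k',z_k)\le C_0\|h\|.$$

*Proof.* Fix $r<\lambda<\mu<c$. Since $\lambda$ is not critical, there are $n$ and $\varepsilon$ for which no $\varepsilon$-chain satisfies (8). Put

$$\beta=\sqrt{1-\mu^2/c^2},\qquad \eta=\frac{\varepsilon\beta c^n}{2},\qquad C_0=\frac1\eta,\qquad \delta_0=\frac{\varepsilon}{1+C_0}.$$

Let $\mathbf z=(z_k)$ and $h$ be as in the statement. Define

$$\varrho(\mathbf z',\mathbf z'')=\sum_{k\ge1}c^{-k}D(z_k',z_k'').$$

The sequences $\mathbf z'$ in $S$ with $\varrho(\mathbf z',\mathbf z)<\infty$ form a complete metric space. On this space define the defects

$$w_0=\Delta v_1-h,\qquad w_k=\Delta f_k+\Delta v_{k+1}\quad(k\ge1),$$

and the function

$$\varphi(\mathbf z')=\Big(\sum_{k\ge0}\mu^{-2k}\|w_k\|^2\Big)^{1/2}\in[0,\infty].$$

This function is lower semicontinuous, and $\varphi(\mathbf z)=\|h\|$. Lemma 2.2 gives $\bar{\mathbf z}$ with $s:=\varphi(\bar{\mathbf z})<\infty$, with $\varrho(\bar{\mathbf z},\mathbf z)\le C_0\|h\|$, and with

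$$\varphi(\mathbf z')\ge s-\eta\varrho(\mathbf z',\bar{\mathbf z})\quad\text{for all }\mathbf z'. \tag{11}$$

In particular $|\bar z_k|\le\varepsilon$ for every $k$. It suffices to show that $s=0$.

Suppose that $s>0$. Let $\bar w_k$ be the defects of $\bar{\mathbf z}$, and set

$$a_k=\mu^{-2k}\|\bar w_k\|/s,\qquad q_k(u)=a_k(\|\bar w_k+u\|-\|\bar w_k\|).$$

Each $q_k$ is a multiplier with $|q_k|=a_k$; it is the zero multiplier if $\bar w_k=0$. We have

$$\sum_{k\ge0}(a_k\mu^k)^2=1=\sum_{k\ge0}\beta^2(\mu/c)^{2k},$$

so $a_ic^i\ge\beta$ for some $i$. Also $a_k\lambda^k\le(\lambda/\mu)^k\to0$. Hence the maximum of $a_k\lambda^k$ over $k\ge i$ is attained at some index $m$, and

$$a_{m+k}\le\lambda^{-k}a_m\quad(k\ge0),\qquad a_mc^m\ge a_i\lambda^i(c/\lambda)^m\ge a_ic^i\ge\beta. \tag{12}$$

Let $\mathbf z'$ differ from $\bar{\mathbf z}$ only in the positions $m+1,\dots,m+n$, and put $t=\sum_kD(z_k',\bar z_k)$. Only the defects with indices $m,\dots,m+n$ change. Their increments $u_k$ satisfy $\|u_k\|\le t$, and they are exactly the arguments appearing in (7) for the base points $\bar z_{m+1},\dots,\bar z_{m+n}$.

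Put $e_k=\|\bar w_k+u_k\|-\|\bar w_k\|$, so that $|e_k|\le t$. Then

$$\varphi(\mathbf z')-s\le\frac{\varphi(\mathbf z')^2-s^2}{2s}=\sum_{k=m}^{m+n}\Big(a_ke_k+\frac{\mu^{-2k}e_k^2}{2s}\Big)=\sum_{k=m}^{m+n}q_k(u_k)+O(t^2).$$

Together with (11) and (12), this gives

$$\frac1{a_m}\sum_{k=m}^{m+n}q_k(u_k)\ge-\frac{\eta\,t}{a_mc^{m+n}}-O(t^2)\ge-\frac\varepsilon2t-O(t^2)\ge-\varepsilon t$$

for small $t$. So $q_m/a_m,\dots,q_{m+n}/a_m$ is an $\varepsilon$-chain, and by (12) it satisfies (8). This contradicts the choice of $n$ and $\varepsilon$. □

## 4. Local convergence of method (3)

Our main result uses no hypotheses beyond (A1) and (A2).

**Theorem 4.1.** *Let $x^*=0$ solve (1), and let (A1) and (A2) hold. The following are equivalent:*

(i) *$r<1$;*

(ii) *method (3) converges stably with some rate $c<1$;*

(iii) *method (3) has bounded error propagation.*

*Moreover, $\rho_s=\min\{r,1\}$, and every constant $A$ in (iii) satisfies $r\le A/(1+A)$.*

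*If $r<c<1$, there are $C,\delta>0$ and a function $V:\Omega\to[0,\infty]$ such that $V(x)\ge|x|$ on $\Omega$ and $V(x)\le C|x|$ for $|x|\le\delta$, and such that every $x_0$ with $|x_0|\le\delta$ starts a sequence (3) with*

$$V(x_{k+1})\le cV(x_k),\qquad k=0,1,\dots \tag{13}$$

For the necessity part we turn a chain into a run. Let $q_0,\dots,q_n$ be an $\varepsilon$-chain with base points $z_k=(x_k,v_k)$. Put $x_0=0$, put $z_k=(0,0)$ for $k>n$, and set $y_k=f(x_k)+v_{k+1}$. Then $(x_k)$ is a $2\varepsilon$-run with errors $(y_k)$. For $I\subset\{0,\dots,n-1\}$ and $t>0$ define new errors by

$$y_k^t=y_k+th_{q_k}\quad(k\in I),\qquad y_k^t=y_k\quad(k\notin I).$$

**Proposition 4.2.** *Suppose that for every small $t>0$ there is a run $(x_k')$ with errors $(y_k^t)$ such that $x_0'=0$ and $d(x_k',x_k)\le b_kt$, where the constants $b_k\le B$ do not depend on $t$. Then*

$$\sum_{k\in I,\ k<m}|q_k|\le b_m|q_m|+\varepsilon m(2B+1),\qquad m=1,\dots,n. \tag{14}$$

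*Proof of Proposition 4.2.* Put $v_{k+1}'=y_k^t-f(x_k')$. For $k\ge1$ the point $z_k'=(x_k',v_k')$ lies in $S$, and $D(z_k',z_k)\le(2B+1)t$. Furthermore,

$$\Delta v_1=y_0^t-y_0,\qquad \Delta f_k+\Delta v_{k+1}=y_k^t-y_k,\qquad q_m(\Delta f_m)\le|q_m|b_mt.$$

For small $t$, insert these relations into (7) for the chain $q_0,\dots,q_m$. Using (6) and dividing by $t$ gives (14). □

*Proof of Theorem 4.1.*

*Step 1: every $c\in(r,1)$ is a stable rate.* Take $C_0$ and $\delta_0$ from Theorem 3.5, and choose $\delta>0$ with

$$4\delta+\frac{4C_0\delta}{1-c}\le\delta_0.$$

Let $(x_k)$, $(y_k)$, $x_0'$ and $(y_k')$ be as in Definition 2.4(b). For $k\ge1$ put $v_k=y_{k-1}-f(x_{k-1})$. Then $z_k=(x_k,v_k)\in S$ and $|z_k|\le3\delta$. Define

$$h_0=y_0'-y_0+f(x_0)-f(x_0'),\qquad h_j=y_j'-y_j\quad(j\ge1).$$

All these vectors have norm at most $4\delta$.

We modify $(z_k)$ in stages $j=0,1,\dots$ At stage $j$ we apply Theorem 3.5 to the current tail $(z_{j+1},z_{j+2},\dots)$ and the vector $h_j$. This adds $h_j$ to $f(x_j)+v_{j+1}$ and leaves $f(x_k)+v_{k+1}$ unchanged for $k\ne j$. It moves the term with index $k>j$ by at most $C_0c^{k-j}\|h_j\|$. By the choice of $\delta$, all terms stay within distance $\delta_0$ of the origin, so every stage can be carried out.

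The $k$-th term does not change after stage $k-1$. Call its final value $(x_k',v_k')$. Then $f(x_k')+v_{k+1}'=y_k'$ for all $k\ge0$, and

$$d(x_k',x_k)\le C_0\sum_{j<k}c^{k-j}\|h_j\|,\qquad k\ge1.$$

This gives (5). Hence (i) implies (ii), and $\rho_s\le\min\{r,1\}$.

*Step 2: every stable rate $c$ satisfies $c\ge r$.* Let $\lambda$ be critical and fix $n$. Take an $\varepsilon$-chain satisfying (8), with $\varepsilon$ small. By (5), Proposition 4.2 applies with $I=\{0\}$, $b_k=Cc^k$ and $B=C$. For $m=n$ it gives

$$1\le C(c/\lambda)^n+\varepsilon n(2C+1).$$

Letting $\varepsilon\to0$ and then $n\to\infty$, we obtain $\lambda\le c$. Thus $\rho_s=\min\{r,1\}$.

*Step 3: (iii) implies $r\le A/(1+A)$.* Let $\lambda$ be critical and fix $n$. Choose $\varepsilon$-chains satisfying (8), with $\varepsilon\to0$, along which each $|q_k|$ converges to a limit $a_k$. Apply Proposition 4.2 with $I=\{0,\dots,n-1\}$ and $b_k=B=A$. In the limit,

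$$s_m:=\sum_{k<m}a_k\le Aa_m,\qquad m=1,\dots,n.$$

Now $s_1=1$ and $s_{m+1}=s_m+a_m\ge(1+1/A)s_m$. Therefore

$$(1+1/A)^{n-1}\le s_n\le A\lambda^{-n}.$$

Since $n$ is arbitrary, $\lambda\le A/(1+A)$. So (iii) implies (i). We have already noted that (ii) implies (iii).

*Step 4: the function $V$.* Let $V(x)$ be the infimum of $\sum_{k\ge0}c^{-k}|x_k|$ over all exact runs from $x$, with $\inf\emptyset=\infty$. Clearly $V(x)\ge|x|$. Step 1, applied with a rate in $(r,c)$, gives $V(x)\le C|x|$ near $0$.

If $x\ne0$ and $V(x)<\infty$, choose an exact run from $x$ whose sum is at most $V(x)+|x|$. Its next term satisfies

$$V(x_1)\le c\sum_{k\ge1}c^{-k}|x_k|\le cV(x).$$

If $x=0$, take $x_1=0$. Repeating this choice gives (13). □

**Remark 4.3.** (a) Under the hypotheses of [17], Lemma 2.3 and Proposition 3.2 give

$$r\le\frac{MK}{1-Mp}.$$

For $c$ above this bound, Definition 2.1 yields (13) directly with the norm in place of $V$.

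The space $Y$ in [17] is only normed. In that case we complete $Y$ and close the graph of $F$. This changes neither (1) nor (3), because $f$ takes values in the original space. Aubin continuity of $F^{-1}$ persists with any larger constant. To see this, approximate a point of the new graph by one of the old graph, approach the target value by a sequence in $Y$ of nearly minimal total length, and lift that sequence to a Cauchy sequence in $X$.

(b) Aubin continuity of $F^{-1}$ is a consequence of $r<1$: apply (iii) to the runs $(0,x,0,0,\dots)$. Theorem 4.1 therefore does not cover convergence without stability under one-point conditions such as semiregularity [6].

For a large class of data, including smooth equations and smooth systems of cone constraints, stability is automatic.

**Theorem 4.4.** *In addition to (A1) and (A2), let $F=g+F_0$, where $F_0$ has convex graph. Let $f$ and $g$ be strictly differentiable at $0$, and let $F^{-1}$ be Aubin continuous at $(0,0)$. Then $\rho=\rho_s=\min\{r,1\}$.*

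*Proof.* Suppose that (3) converges with rate $c$, and let $\lambda$ be critical. By Theorem 4.1 it suffices to show that $\lambda\le c$.

Fix $n$. For small $\tau>0$ take a $\tau^2$-chain satisfying (8), with base points $z_k$. Put $\hat v_1=\tau h_{q_0}$ and choose $\hat x_1\in F^{-1}(\hat v_1)$ with $\|\hat x_1\|\le\kappa\tau$. Continue from $\hat x_1$ by an exact run with

$$|\hat x_k|\le C'c^k\tau,$$

where $C'$ is independent of $n$ and $\tau$. Put $\hat v_{k+1}=-f(\hat x_k)$.

For $0<t<1$ and $1\le k\le n$ define

$$x_k'=(1-t)x_k+t\hat x_k,\qquad v_k'=g(x_k')+(1-t)(v_k-g(x_k))+t(\hat v_k-g(\hat x_k)).$$

By convexity, $z_k'=(x_k',v_k')\in S$. Strict differentiability and the bound $|z_k|\le\tau^2$ give

$$\Delta v_k=t(\hat v_k+o(\tau)),\qquad \Delta f_k=t(f(\hat x_k)+o(\tau)),\qquad D(z_k',z_k)=t\,O(\tau).$$

These estimates are uniform in $t$ and in the chain. For small $t$, (6) and (7) now yield

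$$-\tau+C'(c/\lambda)^n\tau+o(\tau)\ge0.$$

Hence $1\le C'(c/\lambda)^n$ for every $n$, and so $\lambda\le c$. □

Like the theorem in [17], Theorem 4.1 asserts that a suitable sequence exists. We next give a selection rule that does not use the solution, in the spirit of receding horizon control [15]. Fix $\mu\in(0,1)$ and an integer $N\ge1$.

*Rule.* From the current point $x_0$, choose $x_1,\dots,x_N\in\Omega$ satisfying (3) so that

$$J=\sum_{k=0}^{N-1}\mu^{-k}d(x_{k+1},x_k)$$

is at most twice its infimum over all such choices. Then restart from $x_N$.

**Theorem 4.5.** *Let (A1) and (A2) hold, let $Y$ admit an equivalent norm that is Fréchet differentiable away from $0$, and let $r<\mu<c<1$. For every sufficiently large $N$ there are $C,\delta>0$ with the following property. If $|x_0|\le\delta$, the rule can be continued indefinitely, and every sequence it generates satisfies $d(x_k,\bar x)\le Cc^k|x_0|$ for some solution $\bar x$ of (1).*

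*Proof.* Let $\Sigma$ be the closed set of solutions in $\Omega$, and let $e(x)$ be the $d$-distance from $x$ to $\Sigma$. We first show that, for some $\gamma>0$,

$$e(x)\le\gamma\|f(x)+v\|\quad\text{for all }z=(x,v)\in S\text{ near }0. \tag{15}$$

By Theorem 4.1, the condition $r<1$ is invariant under renorming, so for this purpose we may assume that the norm of $Y$ is smooth. Since $1$ is not critical, Proposition 3.3 gives $\varepsilon>0$ such that no $(p,p)$ with $\|p\|=1$ is an $\varepsilon$-pair.

Apply Lemma 2.2 on $S$ to $\psi(z)=\|f(x)+v\|$, with $\eta=\varepsilon/2$. It gives $\tilde z$ with $D(\tilde z,z)\le2\psi(z)/\varepsilon$. Since $\psi(z)\le|z|$, we have $|\tilde z|\le\varepsilon$ when $|z|$ is small. If $\psi(\tilde z)>0$, the derivative $p$ of the norm at $f(\tilde x)+\tilde v$ makes $(p,p)$ an $\varepsilon$-pair, which is impossible. So $\tilde x\in\Sigma$, and (15) follows.

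Now let $|x_0|$ be small. Choose $\tilde x\in\Sigma$ with $d(x_0,\tilde x)\le2e(x_0)\le2|x_0|$. Apply (5), with a rate in $(r,\mu)$, to the constant run $\tilde x$. This gives

$$2\inf J\le C_1e(x_0),$$

where $C_1$ is independent of $N$. If $\inf J=0$, then $x_0\in\Sigma$ by (A2), and the constant block attains the infimum. An admissible block therefore exists in every case.

Every admissible block satisfies $d(x_{k+1},x_k)\le C_1\mu^ke(x_0)$. Applying (15) to $(x_N,-f(x_{N-1}))$, we get

$$e(x_N)\le\gamma C_1\mu^{N-1}e(x_0)\le c^Ne(x_0)$$

when $N$ is large. Induction over the blocks gives

$$d(x_{k+1},x_k)\le C_1c^ke(x_0),\qquad |x_k|\le\Big(1+\frac{C_1}{1-c}\Big)|x_0|.$$

For small $\delta$, the second bound keeps all iterates in the neighborhood where the argument applies. The first gives convergence with the stated estimate. The limit lies in $\Sigma$ because $e(x_{jN})\to0$. □

## 5. Examples

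**Example 5.1** (nonsmooth inequalities with any Lipschitz constant). Let $X=Y$ be a Hilbert space. Let $P$ be a self-dual closed convex cone, such as $\mathbf R^n_+$, the positive semidefinite cone or $L^2_+$. Let $F(x)=x+P$, and let $f$ be $K$-Lipschitz and strongly monotone with constant $m>0$. We claim that $r=0$ at every solution, whatever the value of $K$.

Suppose that $\lambda$ is critical, and take $p_0,p_1,p_2$ from Proposition 3.3 with $\varepsilon$ small. In (9) we may use the increments $x'-x=u$ and $v'-v=u+w$, for any small $u\in X$ and $w\in P$.

Taking $u=0$ in both pairs shows that $p_0$ and $p_1$ lie within $\varepsilon$ of $P$. Hence $\langle p_0,p_1\rangle\ge-O(\varepsilon)$. Taking $w=0$ and $u=-tp_1$ in the first pair gives

$$\langle p_0,p_1\rangle+m\|p_1\|^2\le O(\varepsilon),$$

so $\|p_1\|=O(\sqrt\varepsilon)$. Finally, $w=0$ and $u=-tp_0$ give $1\le K\|p_1\|+O(\varepsilon)$. This is impossible for small $\varepsilon$.

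In the special case $X=\mathbf R$, $P=\mathbf R_+$, $f(x)=Kx$ with $K>1$, and $x^*=0$, every successor of $x_0>0$ satisfies $x_1\le-Kx_0$. So the function $V$ in (13) cannot be a norm.

**Example 5.2** (no equivalent metric gives a contraction). Let $X=Y=\mathbf R^2$ and $L>1$. Put

$$T(a,b)=\{L(b+a),\,L(b-a)\}\times\mathbf R,\qquad f(x)=-x,\qquad F=T^{-1}.$$

Method (3) is then $x_{k+1}\in T(x_k)$.

The set $\Gamma$ is a union of two subspaces, so $N_\Gamma(0)$ lies in the union of their orthogonal complements. Thus, for each $k$, (10) forces

$$p_{k+1}=(\alpha,0),\qquad p_k=\alpha L(\pm1,1)$$

for some $\alpha$. For $k\ge1$ the vector $p_k$ has both forms, so it is zero. Then $p_0=0$ as well. Hence $r=0$.

Let $\varrho$ be a metric near $0$ with $m_1\|x-x'\|\le\varrho(x,x')\le m_2\|x-x'\|$, where $m_1>0$. Suppose that $T$ is Aubin continuous at $(0,0)$ with constant $\theta$ in this metric. We show that $\theta\ge L$.

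Fix $n$, then a small $\tau>0$, and then a much smaller $t>0$. Start from $x_0=(\tau,0)$ and $x_0'=(\tau+t,0)$. Suppose that $k<n$, $x_k=(a_k,0)$ and $x_k'-x_k=(\alpha_k,\beta_k)$. Choose $\sigma=\pm1$ with $|\beta_k+\sigma\alpha_k|\ge|\alpha_k|$, and put $x_{k+1}=(L\sigma a_k,0)$. Aubin continuity gives $x_{k+1}'\in T(x_k')$ with

$$\varrho(x_{k+1}',x_{k+1})\le\theta\varrho(x_k',x_k).$$

All these differences are $O(t)$, whereas the two lines forming $T(x_k)$ are at least $2\tau$ apart. So $x_{k+1}'$ uses the same sign $\sigma$, and $|\alpha_{k+1}|\ge L|\alpha_k|$. It follows that $m_1L^n\le m_2\theta^n$ for every $n$, whence $\theta\ge L$.

Here stability depends on knowing the next branch of the reference run. A similar benefit of preview is familiar for switched systems [14].

**Example 5.3** (convergence without stability). Let $X=Y=\mathbf R$, $f(x)=2\max\{x,0\}$ and $F(x)=\{x\}$. Every exact run reaches $0$ in two steps, so $\rho=0$. On the other hand, $p_k=(-1/2)^k$ solves (10). Together with Proposition 3.2, this gives $r=2$.

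Thus $\rho$ and $\rho_s$ can differ outside the setting of Theorem 4.4. By Theorem 4.1, this finitely terminating method does not have bounded error propagation.
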